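# Pairwise Supervision Cannot Always Elicit a Decision Boundary Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing whether two random patterns share a class is statistically enough for binary classification, because the pairwise error of a classifier determines its ordinary error up to the class names. We ask whether it is also enough computationally: can every problem that is learnable in polynomial time from labels be learned in polynomial time from pairs? We show that the answer is no, assuming indistinguishability obfuscation and the hardness of learning parity with noise. We construct a noiseless binary problem that is efficiently learnable from labels under every input distribution, while its pair labels under a balanced distribution are indistinguishable from coin flips. No polynomial number of pairs saves more than a vanishing fraction of the labels. Comparisons within triples do suffice for this problem, and the same separation holds between groups of any constant size $g\ge2$ and groups of size $g+1$. Two unconditional results locate the difficulty. Statistical query algorithms always carry over to pairs, whereas a reduction to empirical risk minimization can need exponentially many calls when the classes are balanced.

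## 1 Introduction

In many applications an annotator can say whether two patterns belong together without naming their classes. Such *pairwise supervision* underlies constrained clustering and several methods of weakly supervised classification (Bao et al., 2018; Hsu et al., 2019; Shimada et al., 2021). The basic theoretical question is how much is lost when labels are replaced by pairs.

Bao et al. (2022) answered the statistical part of this question for two classes. They proved that the error of the similarity model $h(x)h(x')$ is an increasing function of the error of $h$ up to label permutation. Minimizing the pairwise error therefore finds a decision boundary. This holds even for balanced classes, where the earlier unbiased risk estimators break down. The minimization is non-convex, however, and their bounds concern a global minimizer. They leave open whether an efficient learner for labels implies an efficient learner for pairs.

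There are good reasons to expect that it does. The standard efficient learners rely either on statistical queries or on linear algebra. Statistical queries can be answered from pairs (Theorem 2). Parities, the standard example of the second kind, are just as easy from pairs, since the product of the labels of $x$ and $x'$ is the label of $x\oplus x'$.

We prove that the implication nevertheless fails under standard cryptographic assumptions (Section 3.1). The separation has three features.

1. It holds for two classes and noiseless labels, and against learners that may output any circuit.
2. Pairs do not help even as a supplement. While $N$ labels identify the target exactly, $(1-o(1))N$ labels and any polynomial number of pairs give only negligible advantage over chance.
3. The same problem is efficiently learnable from comparisons within triples. More generally, the constant group sizes form a strict computational hierarchy, although pairs already suffice statistically.

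Every pattern in our construction carries an obfuscated *gate*, which releases the target classifier when it is shown enough correctly compared triples (Section 3.2). The difficulty is to prove that pairs cannot open the gate. Indistinguishability obfuscation only protects programs with identical behavior, and the learner's own sample contains exponentially many tuples that would open the gate if their comparisons were guessed correctly. We overcome this by undetectably replacing the independent members of each pair with members that share a hidden mask. The mask cancels in the pair label, after which the gate can be disabled (Section 4).

**Remark 1 (Scope).** Some complexity assumption is necessary: if $\mathrm{P}=\mathrm{NP}$, a small circuit consistent with the pairs can always be found. Our class is artificial. Its purpose is to rule out a general efficient conversion from label learners to pair learners. We do not claim that its label learner tolerates a constant rate of noise. For noise-tolerant learners we obtain only a black-box separation (Theorem 3).

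**Related work.** Three lines of research are closest to ours.

*(A) Statistical theory of pairwise supervision.* Bar-Hillel and Weinshall (2003) related learnability from equivalence constraints to multi-class learnability. Bao et al. (2018) and Shimada et al. (2021) derived unbiased risk estimators for unbalanced classes, and Bao et al. (2022) removed the need for imbalance. Later work covers identifiability of class posteriors (Nguyen et al., 2023) and estimation of smooth boundaries (Waida and Kanamori, 2025). These results do not show that computational efficiency is preserved.

*(B) Hardness of weak supervision.* Hardness results are known for learning from label proportions (Fish and Reyzin, 2017), including proper learning of linear thresholds from bags of size two (Saket, 2021). Cryptography has also been used to separate other learning models, such as private and online learning (Bun, 2020; Bun et al., 2024). To our knowledge, no representation-independent separation between binary labels and independent same/different pairs has appeared.

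*(C) Cryptographic tools.* Placing a public key in every example goes back to Kearns and Valiant (1994). We use punctured programming (Sahai and Waters, 2014). Our encryption scheme, and the exchange of two ciphertexts in Lemma 1, follow the puncturable deterministic encryption of Waters (2015). Programs that open on a hidden value were studied by Wichs and Zirdelis (2017) and Goyal et al. (2017). Their guarantees require that value to be unpredictable given the program's computation and the side information, which our data do not directly provide. Bartusek et al. (2019) used noisy linear equations to obfuscate conjunctions, and the decoder in Lemma 3 uses the idea of Prange (1962). The new steps are the re-pairing argument and its combination with a mask that works for all inputs of the gate at once.

## 2 Problem setup

**Binary classification.** Let $(X,Y)$ be a pattern with a label in $\{\pm1\}$, and let $\pi_+=\Pr(Y=+1)$. For a classifier $h$, define

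$$R_{\rm point}(h)=\Pr(h(X)\ne Y),\qquad R_{\rm clus}(h)=\min\{R_{\rm point}(h),R_{\rm point}(-h)\}.$$

Except in Theorem 2, labels are noiseless: $Y=c(X)$ for a target $c$.

**Similarity learning.** A *$g$-group* consists of $g$ independent patterns together with the products $Y_1Y_j$ for $2\le j\le g$. It reveals every same/different comparison within the group. A *pair* is a 2-group $(X,X',T)$ with $T=YY'$. Let $R_{\rm pair}(h)=\Pr(h(X)h(X')\ne T)$. Theorem 1 of Bao et al. (2022) can be written as

$$1-2R_{\rm pair}(h)=\bigl(1-2R_{\rm clus}(h)\bigr)^2. \tag{1}$$

In particular, $R_{\rm clus}\le R_{\rm pair}\le 2R_{\rm clus}$.

**Efficient learning.** A concept class $\mathcal C=(\mathcal C_\lambda)$ consists of circuits of size polynomial in a parameter $\lambda$. It is *efficiently learnable from $g$-groups* if one algorithm does the following for every $c\in\mathcal C_\lambda$ and every input distribution. Given $g$-groups, it runs in time ${\rm poly}(\lambda,1/\varepsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a circuit $h$ with $R_{\rm clus}(h)\le\varepsilon$. Learning from labels is defined in the same way, with $R_{\rm point}$.

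**Cryptographic assumptions.** A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. We write $U\approx V$ if polynomial-size circuits distinguish $U$ from $V$ with only negligible advantage.

**Assumption 1 (Indistinguishability obfuscation).** There is a randomized polynomial-time algorithm $\mathcal O$ such that $\mathcal O(C)$ is always a circuit computing the same function as $C$. Moreover, $\mathcal O(C)\approx\mathcal O(C')$ whenever $C$ and $C'$ have the same polynomial size and compute the same function.

**Assumption 2 (Learning parity with noise).** There is a constant $\nu\in(0,1)$ such that $(A,As+e)\approx(A,v)$ for every polynomially bounded $M=M(k)$. Here $A\in\mathbb F_2^{M\times k}$, $s\in\mathbb F_2^k$ and $v\in\mathbb F_2^M$ are uniform, and $e$ has independent ${\rm Bernoulli}(k^{-\nu})$ entries.

Jain et al. (2021) derived Assumption 1 from well-studied hardness assumptions. Assumption 2 with $\nu=1/2$ is the regime of Alekhnovich (2003). Any positive $\nu$ suffices here.

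Assumption 2 implies one-way functions (Goldreich, 1990), and hence *puncturable pseudorandom functions* with any polynomial input and output lengths (see Sahai and Waters, 2014). For any fixed set $S$ of two inputs, the key of such a function can be punctured at $S$. The punctured key computes the function outside $S$, and given this key the values on $S$ are indistinguishable from uniform.

**Remark 2 (Side information).** Distinguishers are non-uniform. Hence an indistinguishability statement that holds for every fixed choice of some polynomial-size objects also holds when those objects are random and are revealed in whole or in part. We use this without further comment.

## 3 The computational cost of pairwise supervision

All proofs are given in Appendix A.

### 3.1 Separation between pairs and labels

Our main result is the following. The case $g=2$ concerns pairwise supervision.

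**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix $g\ge2$. There are a concept class $\mathcal C$, polynomially bounded integers $N$ and $\ell=(1-o(1))N$, and an efficient procedure that draws a target $c\in\mathcal C_\lambda$ and a sampler for an input distribution $D$, with the following properties.*

1. *$\mathcal C$ is efficiently learnable from $(g+1)$-groups, and hence from labels.*
2. *Except with negligible probability, $|\pi_+-\frac12|\le2^{-\lambda/4}$ under $D$, and a polynomial-time algorithm recovers $c$ exactly from $N$ labeled examples drawn from $D$.*
3. *A data set of $\ell$ labeled examples and any polynomial number of $g$-groups from $D$ is indistinguishable from the same patterns with all supervision replaced by independent fair signs. Consequently, for the output $h$ of any polynomial-time learner on this data set, $\frac12-\mathbb E[R_{\rm clus}(h)]$ is negligible.*

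The obstruction is purely computational. Since $\log|\mathcal C_\lambda|$ is polynomial, any concept consistent with a large enough polynomial number of pairs has small pairwise error with high probability. By (1), it also has small clustering error. Theorem 1 says that no efficient procedure can find such a concept, whatever model or surrogate loss it uses.

### 3.2 Construction of the concept class

Take $\lambda$ sufficiently large and set

$$k=\lceil\lambda^{2/\nu}\rceil,\qquad r=\lambda+g,\qquad d=4r+5,\qquad L=2\lambda^2k,\qquad \ell=L-2\lambda k.$$

Let $N$ be the least multiple of $g+1$ that is at least $L+4gk$. Then $\ell=(1-o(1))N$. Arithmetic on bits is over $\mathbb F_2$.

**Messages and their labels.** An *ordinary tag* is a string $t=(u,\beta)\in\{0,1\}^\lambda\times\{0,1\}^g$. It owns exactly $g$ *ordinary messages* $(t,1),\dots,(t,g)$, which carry the bits $b(t,j)=\beta_j$. One further tag $\star$ owns $L$ *reserved messages* $(\star,1),\dots,(\star,L)$, which carry the bits $b(\star,j)=j\bmod2$. The set $\mathcal M$ of all messages is encoded in $\{0,1\}^p$.

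Draw a uniform secret $s\in\mathbb F_2^k$. Draw a $4k$-wise independent uniform map $a$ from ordinary tags to $\mathbb F_2^k$, for example a random polynomial of degree less than $4k$ over $\mathbb F_{2^k}$. Put $a(\star)=0$. The label of a message is its bit plus a mask that depends only on its tag:

$$\varphi_s(t,j)=b(t,j)+\langle a(t),s\rangle. \tag{2}$$

**Encryption.** Draw puncturable pseudorandom functions $F_1:\{0,1\}^p\to\{0,1\}^{p+\lambda}$ and $F_2:\{0,1\}^{p+\lambda}\to\{0,1\}^p$. Define

$${\rm Enc}(m)=\bigl(F_1(m),\ F_2(F_1(m))+m\bigr).$$

To decrypt $z=(\alpha,\omega)$, compute $m=\omega+F_2(\alpha)$. Return $m$ if $m\in\mathcal M$ and $F_1(m)=\alpha$, and return $\bot$ otherwise. Strings that decrypt to a message are called *valid*. Encryption is a bijection from $\mathcal M$ onto the valid strings.

For a labeling $\varphi$, let $\Lambda[\varphi]$ be the circuit that decrypts its input and applies $\varphi$, returning $\bot$ on invalid strings. Put

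$$\tilde\Lambda=\mathcal O(\Lambda[\varphi_s];\rho),$$

where $\rho$ denotes the coins of the obfuscator.

**The gate.** The circuit $G$ contains $\tilde\Lambda$ and has two modes.

- *Test.* Given a string, report whether it is valid.
- *Open.* The input consists of $N$ strings arranged in blocks of $g+1$. Each block $(z_1,\dots,z_{g+1})$ comes with claimed values of $\tilde\Lambda(z_1)+\tilde\Lambda(z_j)$ for $2\le j\le g+1$. If all strings are valid and distinct and all claims are correct, output the description of $\tilde\Lambda$. Otherwise output $\bot$.

Let $\tilde G=\mathcal O(G)$. Before obfuscation, each circuit is padded to the largest size of its variants in Appendix A. These sizes are fixed polynomials, independent of the learner's sample size.

**The target and the distribution.** A pattern has the form $x=(\Pi,z)$, where $\Pi$ is a circuit description of the same length as $\tilde G$. The target is

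$$c(\Pi,z)=+1\quad\Longleftrightarrow\quad \Pi=\tilde G\ \text{ and }\ \tilde\Lambda(z)=1. \tag{3}$$

The class $\mathcal C_\lambda$ contains every target obtainable in this way. The distribution $D$ outputs $(\tilde G,{\rm Enc}(m))$ for a uniform ordinary message $m$.

### 3.3 Which learning algorithms carry over to pairs

The next two results need no assumptions. A *statistical query algorithm* (Kearns, 1998) sees the data only through estimates of $\mathbb E[\phi(X,Y)]$, accurate to a tolerance $\tau\le1$, for adaptively chosen functions $\phi$ with values in $[-1,1]$.

**Theorem 2.** *Consider a statistical query algorithm that makes $q$ queries of tolerance $\tau$, and any distribution of $(X,Y)$. From $O(q\tau^{-6}\log(2q/\delta))$ pairs, and with polynomial overhead, one can produce two runs of the algorithm such that, with probability at least $1-\delta$, one run receives only valid answers.*

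The two outputs can then be compared on fresh pairs by means of (1). For example, the halfspace algorithm of Blum et al. (1998) carries over to pairs at every class prior. The proof uses a weak predictor on one member of a pair to label the other, as in co-training (Blum and Mitchell, 1998).

Now suppose that we have a solver for empirical risk minimization (ERM). Given a list $h_1,\dots,h_J$ of classifiers, an *ERM query* submits real weights $w(x)$ and receives the least index maximizing $\sum_xw(x)h_i(x)$. An *evaluation query* asks for a value $h_i(x)$.

For unbalanced classes, two ERM queries suffice. Indeed, the identity

$$\mathbb E[T\,h(X)]=(2\pi_+-1)\,\mathbb E[Y\,h(X)]$$

lets $T$ or $-T$ serve as a noisy label, as in Shimada et al. (2021). The number of pairs needed grows as $(2\pi_+-1)^{-2}$. The singularity at $\pi_+=\frac12$ is statistically removable by (1), but not by any efficient use of the solver.

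**Theorem 3.** *Let patterns be uniform on a set of $2^\lambda$ points. Let $h_1,\dots,h_J$, with $J=2^{5\lambda}$, be independent uniformly random classifiers, and choose the target uniformly among them. A learner with unlimited computation, at most $2^{\lambda/4}$ pairs, and at most $2^{\lambda/4}$ ERM and evaluation queries satisfies*

$$\mathbb E[R_{\rm clus}(h)]\ge\tfrac12-O(2^{-\lambda/4}).$$

In the same setting, one ERM query on $O(\lambda/\varepsilon)$ labeled examples achieves error $\varepsilon$ with high probability. Table 1 summarizes the results.

**Table 1.** Does a learner for labels give a comparable learner for pairs when the classes are balanced?

| Learner for labels | Carries over? | Reference |
|---|---|---|
| ERM with unlimited computation | Yes | Bao et al. (2022) |
| Statistical query algorithm | Yes | Theorem 2 |
| ERM solver used as a black box | No | Theorem 3 |
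| Arbitrary polynomial-time algorithm | No, under Assumptions 1 and 2 | Theorem 1 |

## 4 Hardness analysis

This section states the three lemmas behind part 3 of Theorem 1. The first says that the obfuscated labeler reveals nothing about distinct encrypted messages beyond their labels. In particular, it hides which messages share a tag.

**Lemma 1.** *Let $\varphi$ be a labeling of the form (2) or the zero labeling. Let $(m_i)$ and $(m_i')$ be two lists of the same polynomial length, each without repetitions, with $\varphi(m_i)=\varphi(m_i')$ for all $i$. If $\varphi$ and the lists are independent of the encryption keys, then*

$$\bigl(\mathcal O(\Lambda[\varphi]),({\rm Enc}(m_i))_i\bigr)\approx\bigl(\mathcal O(\Lambda[\varphi]),({\rm Enc}(m_i'))_i\bigr).$$

The second says that the mask is balanced, and that every input on which the gate opens nearly determines $s$.

**Lemma 2.** *Except with negligible probability over $(a,s)$, the following hold.*

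- *(a) For every $\beta$, the fraction of strings $u$ with $\langle a(u,\beta),s\rangle=1$ is within $2^{-\lambda/4}$ of $\frac12$.*
- *(b) Arrange any $N$ distinct messages in blocks of $g+1$. The vectors $a(t)+a(t')$, for tags $t,t'$ occurring in a common block, span a subspace of $\mathbb F_2^k$ of codimension less than $d$.*

The claims in an input therefore leave fewer than $2^d$ candidates for $s$. This is still too many to enumerate in a polynomial-size circuit. The third lemma shows that noisy equations pick out the right candidate, although they look random on their own.

**Lemma 3.** *Let $M=3k(d+1)^2$, and draw $A$ and $e$ as in Assumption 2. There is a deterministic polynomial-time algorithm ${\rm Rec}(A,v,W)$, where $W\subseteq\mathbb F_2^k$ is given by linear equations, with the following properties.*

- *(a) Let $v=As+e$. Except with negligible probability, simultaneously for all $W$ that are empty or have dimension at most $d$, the output is $s$ if $s\in W$ and $\bot$ otherwise.*
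- *(b) Let $v$ be uniform. Except with negligible probability, the output is $\bot$ for every $W$.*

The lemmas combine as follows. By Lemma 1, we may replace each $g$-group by the $g$ messages of one tag, and each labeled example by a reserved message. The supervision then no longer depends on $s$. By Lemmas 2 and 3, the gate has an equivalent implementation that depends on $s$ only through $As+e$. By Assumption 2, this vector may be replaced by a uniform one, and then the gate never opens. A second application of Lemma 1 makes the patterns independent of their supervision.

**Discussion.** The threshold between $g$ and $g+1$ comes from the number of messages that an ordinary tag owns. A $g$-group fits inside one tag, so its mask can cancel. A block of $g+1$ distinct messages that contains an ordinary message must involve two tags, so it gives an equation involving two masks. The re-pairing is only computationally undetectable, as it must be: by (1), independent pairs determine the target on the support of $D$ up to sign.

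## 5 Conclusion

The statistical equivalence between binary classification and similarity learning has no general computational counterpart. Under standard assumptions, pairs can be useless to efficient learners on a problem that labels, or even triples, make easy. Statistical query algorithms do carry over, so any natural example must rely on a different kind of learner. It remains open to find such an example, and to obtain a separation from standard assumptions in which the label learner tolerates constant noise.

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- H. Bao, G. Niu, and M. Sugiyama. Classification from pairwise similarity and unlabeled data. *ICML*, 2018.
- H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022. arXiv:2006.06207.
- A. Bar-Hillel and D. Weinshall. Learning with equivalence constraints and the relation to multiclass learning. *COLT*, 2003.
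- J. Bartusek, T. Lepoint, F. Ma, and M. Zhandry. New techniques for obfuscating conjunctions. *EUROCRYPT*, 2019.
- A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
- M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
- M. Bun, A. Cohen, and R. Desai. Private PAC learning may be harder than online learning. *ALT*, 2024.
- B. Fish and L. Reyzin. On the complexity of learning from label proportions. *IJCAI*, 2017.
- O. Goldreich. A note on computational indistinguishability. *Information Processing Letters*, 1990.
- R. Goyal, V. Koppula, and B. Waters. Lockable obfuscation. *FOCS*, 2017.
- Y.-C. Hsu, Z. Lv, J. Schlosser, P. Odom, and Z. Kira. Multi-class classification without multi-class labels. *ICLR*, 2019.
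- A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.
- T. Nguyen, S. Ibrahim, and X. Fu. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. *ICML*, 2023.
- E. Prange. The use of information sets in decoding cyclic codes. *IRE Transactions on Information Theory*, 1962.
- A. Sahai and B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. *STOC*, 2014.
- R. Saket. Learnability of linear thresholds from label proportions. *NeurIPS*, 2021.
- T. Shimada, H. Bao, I. Sato, and M. Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. *Neural Computation*, 2021.
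- H. Waida and T. Kanamori. Statistical learnability of smooth boundaries via pairwise binary classification with deep ReLU networks. arXiv:2501.07571, 2025.
- B. Waters. A punctured programming approach to adaptively secure functional encryption. *CRYPTO*, 2015.
- D. Wichs and G. Zirdelis. Obfuscating compute-and-compare programs under LWE. *FOCS*, 2017.

## Appendix A: Proofs of Theorems and Lemmas

### A.1 Proof of Theorem 1

**Part 1.** The learner draws polynomially many $(g+1)$-groups and builds a list of candidates, beginning with the constant classifier $-1$. For each circuit $\Pi$ occurring in the sample, let $V_\Pi$ be the set of patterns $(\Pi,z)$ such that the test mode of $\Pi$ accepts $z$. The learner adds two kinds of candidates.

- It scans the groups and greedily keeps those whose patterns lie in $V_\Pi$, are distinct, and differ from all patterns kept so far. On reaching $N$ patterns, it submits their strings and comparisons to the open mode of $\Pi$. If a circuit is returned, it adds the corresponding classifier (3).
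- It partitions the domain into *cells*, namely the singletons of $V_\Pi$ and the complement of $V_\Pi$. For each cell $C$ met by the sample, it adds a classifier $h_C$. On a cell that has been compared with $C$, this classifier predicts the result of the first such comparison. Elsewhere it predicts $+1$.

We show that, with probability at least $1-\delta/2$, some candidate has clustering error at most $\varepsilon/4$. Let $\mu$ be the input distribution and let $V=V_{\tilde G}$. The target equals $-1$ outside $V$, so the constant candidate works if $\mu(V)\le\varepsilon/4$. Otherwise $\tilde G$ occurs in the sample with high probability, and there are two cases.

Suppose first that $\mu(V\setminus Z)\ge\varepsilon/8$ for every $Z\subseteq V$ with $|Z|\le N$. Until the greedy scan finishes, each group is kept with conditional probability at least $(\varepsilon/8)^{g+1}$. Since $g$ is constant, polynomially many groups suffice. The gate then returns $\tilde\Lambda$, and the candidate equals $c$.

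Suppose instead that $\mu(V\setminus Z)<\varepsilon/8$ for some such $Z$. Call a cell *heavy* if its mass is at least $\theta=\varepsilon/(8(N+1))$. The other cells have total mass at most $\varepsilon/8+(N+1)\theta=\varepsilon/4$. There are at most $1/\theta$ heavy cells. Any two of them, possibly equal, are compared in a given group with probability at least $\theta^2$, so polynomially many groups reveal all these comparisons. The target is constant on cells. Hence, for a heavy cell $C$, the classifier $h_C$ agrees with $c$ on all heavy cells up to one global sign.

Finally, the learner estimates the pairwise error of every candidate to within $\varepsilon/4$ on fresh data, and outputs the best. By (1), some candidate has pairwise error at most $\varepsilon/2$. The output therefore satisfies $R_{\rm clus}\le R_{\rm pair}\le\varepsilon$. A learner with labels can form the groups itself and use fresh labels to choose the sign.

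**Part 2.** The bound on $\pi_+$ follows from Lemma 2(a). Except with negligible probability, $N$ draws from $D$ are distinct. Their labels provide correct claims for any arrangement into blocks, so the gate returns $\tilde\Lambda$.

**Part 3.** The learner's *view* consists of the obfuscated gate, the ciphertexts and the supervision. We write the supervision as bits and compare six experiments.

*Experiment 0* is the real one.

*Experiment 1* changes how messages are chosen. For each labeled example, draw a uniform bit and use the first unused reserved message carrying that bit. For each group, draw a uniform ordinary tag $t=(u,\beta)$ and use $(t,1),\dots,(t,g)$. Supervision is still computed from $\varphi_s$.

There are $L/2=\ell/2+\lambda k$ reserved messages carrying each bit. By Hoeffding's inequality, they run out with probability at most $2\exp(-2\lambda^2k^2/\ell)\le2e^{-k}$. We ignore this event.

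Fix $(a,s)$ satisfying Lemma 2(a). In Experiment 0, the labels of the messages are independent, and each equals $1$ with probability within $2^{-\lambda/4}$ of $\frac12$. In Experiment 1, the label vector of a group is

$$\beta+\langle a(u,\beta),s\rangle\,(1,\dots,1).$$

It equals a given $y\in\mathbb F_2^g$ when $\beta=y$ and the mask is $0$, or when $\beta$ is the complement of $y$ and the mask is $1$. This has probability $2^{-g}(1+O(2^{-\lambda/4}))$.

Thus the two message lists can be coupled so that, except with negligible probability, all their labels agree. Repetitions within either list also have negligible probability. The view can be computed efficiently from $\tilde\Lambda$ and the ciphertexts, so Experiments 0 and 1 are indistinguishable by Lemma 1.

In Experiment 1, the supervision consists of the uniform bits drawn for the labeled examples and the sums $\beta_1+\beta_j$. These are independent uniform bits. Moreover, the messages and the supervision can be generated without $s$.

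*Experiment 2* draws $A$ and $e$ as in Lemma 3, sets $v=As+e$, and obfuscates a different gate $G'$. This circuit contains the encryption keys, $a$, $\rho$, $A$ and $v$. It tests validity by decrypting.

In open mode, $G'$ first checks that the strings are valid and distinct. For each claim $y$ concerning messages $m,m'$ with tags $t,t'$, it forms the equation

$$\langle a(t)+a(t'),\sigma\rangle=y+b(m)+b(m')$$

in the unknown $\sigma\in\mathbb F_2^k$. Let $W$ be the solution set. If ${\rm Rec}(A,v,W)$ returns a vector $\sigma$, the gate outputs $\mathcal O(\Lambda[\varphi_\sigma];\rho)$. In all other cases it outputs $\bot$.

Assume that the conclusions of Lemmas 2(b) and 3(a) hold, and consider any input with valid and distinct strings. Then $W$ is empty or has dimension less than $d$. By (2), all claims are correct exactly when $s\in W$. In that case, $G'$ recovers $s$ and outputs precisely the string $\tilde\Lambda$. Otherwise it outputs $\bot$. So $G'$ and $G$ agree on every input, and Experiments 1 and 2 are indistinguishable by Assumption 1.

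*Experiment 3* replaces $v$ with a uniform vector. The entire view in Experiment 2 can be generated from $(A,v)$ without knowing $s$. Experiments 2 and 3 are therefore indistinguishable by Assumption 2.

*Experiment 4* uses a gate whose open mode always returns $\bot$. Its test mode runs a fresh obfuscation $\mathcal O(\Lambda[0])$ of the labeler for the zero labeling. By Lemma 3(b), this gate computes the same function as the gate of Experiment 3, except with negligible probability. Assumption 1 applies again.

*Experiment 5* keeps the supervision bits but replaces all messages with fresh independent uniform ordinary messages. It is indistinguishable from Experiment 4 by Lemma 1 for the zero labeling, with the supervision as side information.

In Experiment 5, the supervision is uniform and independent of the patterns. Discarding the supervision shows that its patterns are indistinguishable from the real patterns. Hence the real view is indistinguishable from the real patterns with independent uniform supervision.

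For the last assertion, run a learner on the data and test its output on a pair $(X,X',T)$ from one additional group. With independent supervision, $\mathbb E[T\,h(X)h(X')]=0$. With real supervision this expectation must therefore be negligible, and by (1) it equals

$$\mathbb E\bigl[(1-2R_{\rm clus}(h))^2\bigr].$$

Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Write each query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_0|,|\phi_1|\le1$. For a function $f$, put $\mu(f)=\mathbb E[Yf(X)]$. Independence gives

$$\mathbb E[Tf(X)f'(X')]=\mu(f)\mu(f').$$

Thus products of two such correlations can be estimated from pairs, as can $\mathbb E[\phi_0(X)]$. We make every estimate to accuracy $\zeta=\tau^3/32$ with fresh data. Hoeffding's inequality and a union bound give the stated sample size.

Initially, estimate $\mu(\phi_1)^2$ for each query. If the estimate is at most $\tau^2/8$, then $|\mu(\phi_1)|\le\tau/2$, and the estimate of $\mathbb E[\phi_0(X)]$ is a valid answer.

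At the first query whose estimate $\hat v$ exceeds $\tau^2/8$, set $\psi=\phi_1$. Then $|\mu(\psi)|\ge\tau/4$, and

$$\bigl|\sqrt{\hat v}-|\mu(\psi)|\bigr|\le4\zeta/\tau.$$

Split the run into two copies, indexed by $\sigma\in\{\pm1\}$. For this query and all later ones, obtain an estimate $\hat w$ of $\mu(\phi_1)\mu(\psi)$ and use $\sigma\hat w/\sqrt{\hat v}$ in place of $\mu(\phi_1)$. In the copy with $\sigma={\rm sign}\,\mu(\psi)$, the error is at most

$$\frac{\zeta+4\zeta/\tau}{\sqrt{\hat v}}\le\frac{15\zeta}{\tau^2}\le\frac\tau2.$$

After adding the estimate of $\mathbb E[\phi_0(X)]$, all answers in that copy are valid. A copy is stopped if it exceeds the algorithm's time or query bound. ∎

### A.3 Proof of Theorem 3

Consider an auxiliary experiment in which the target is a fresh random classifier $h_0$ that is not in the list. Replacing $h_I$ by $h_0$, for an independent uniform index $I$, gives the real experiment. Run the learner with the same coins and pairs in both. We bound the probability that the two runs diverge.

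With probability $1-O(2^{-\lambda/2})$, all of the following hold:

- the sampled patterns are distinct;
- $I>J_0$, where $J_0=2^{4\lambda}$;
- no query in the auxiliary run evaluates or returns index $I$.

On this event, the runs can first diverge only at an ERM query $w$ for which $h_0$ belongs to

$$B_w=\Bigl\{f:\langle w,f\rangle>\max_{1\le i\le J_0}\langle w,h_i\rangle\Bigr\}.$$

Regard classifiers as vertices of a cube of dimension $2^\lambda$. This cube has at most $2^{2^{2\lambda}}$ halfspaces. A fixed halfspace of uniform measure greater than $\eta=2^{-\lambda}$ misses $h_1,\dots,h_{J_0}$ with probability at most $e^{-2^{3\lambda}}$. By a union bound, except with probability $O(2^{-\lambda})$, every $B_w$ has measure at most $\eta$.

Condition on the list and the auxiliary run. Then $h_0$ is uniform subject to the pair labels. Write $B_w=\{f:\langle w,f\rangle\ge\theta\}$. Split $\langle w,h_0\rangle=S+S'$, where $S$ sums over the second members of the pairs and $S'$ over all other points. Each of $S$ and $S'$ separately has the same law as for a uniform classifier. For a uniform classifier the two sums are independent, so

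$$\Pr(S\ge\xi)\Pr(S'\ge\theta-\xi)\le\eta\qquad\text{for every }\xi.$$

Choose $\xi$ with $\Pr(S>\xi)\le\sqrt\eta\le\Pr(S\ge\xi)$. Then

$$\Pr(h_0\in B_w)\le\Pr(S>\xi)+\Pr(S'\ge\theta-\xi)\le2\sqrt\eta.$$

Summing over the queries, the runs diverge with probability $O(2^{-\lambda/4})$.

In the auxiliary experiment, the output is independent of $h_0$ outside the sampled patterns. Its expected absolute correlation with $h_0$ is therefore $O(2^{-\lambda/2})$, which proves the theorem. ∎

### A.4 Proof of Lemma 1

The first list can be turned into the second by polynomially many transpositions of $\mathcal M$ that preserve $\varphi$. At step $i$, exchange the current $i$th entry with $m_i'$ wherever either occurs. Earlier entries are unaffected, because the lists have no repetitions.

It therefore suffices to treat two distinct messages $m^0,m^1$ with the same label $y$. Write $z_i=(\alpha_i,\omega_i)={\rm Enc}(m^i)$. We show that $z_0$ and $z_1$ can be exchanged, given the obfuscated labeler and the encryptions of polynomially many other fixed messages. We make four changes, always storing hardwired sets in sorted order.

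1. Hardwire the set $\{z_0,z_1\}$ into the labeler and return $y$ on it. On any other input $(\alpha,\omega)$, return $\bot$ if $\omega+F_2(\alpha)\in\{m^0,m^1\}$. Otherwise proceed as before, using $F_1$ punctured at $\{m^0,m^1\}$. Each message has only one valid encryption, so the function is unchanged and Assumption 1 applies.

2. Replace $\alpha_0,\alpha_1$ by independent uniform strings, keeping $\omega_i=F_2(\alpha_i)+m^i$. Everything else uses only the punctured key of $F_1$, so this change is undetectable.

3. On inputs other than $z_0,z_1$, return $\bot$ immediately if $\alpha\in\{\alpha_0,\alpha_1\}$, and puncture $F_2$ at this set. With probability $1-O(2^{-\lambda})$, the two strings $\alpha_i$ are distinct and lie outside $F_1(\mathcal M\setminus\{m^0,m^1\})$. In that case the affected inputs were already rejected, so Assumption 1 applies. The other ciphertexts can also be computed with the punctured keys.

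4. Replace $\omega_0,\omega_1$ by independent uniform strings, using the security of the punctured $F_2$.

Now $z_0$ and $z_1$ are independent and uniform. Everything else depends on them only through the unordered set $\{z_0,z_1\}$, so exchanging them preserves the distribution. Undoing the four changes proves the claim. ∎

### A.5 Proof of Lemma 2

(a) Except with probability $2^{-k}$, we have $s\ne0$. For such $s$, the bits $\langle a(t),s\rangle$ are uniform and pairwise independent over ordinary tags. For a fixed $\beta$, Chebyshev's inequality bounds the failure probability by $2^{-\lambda/2}$. There are only $2^g$ choices of $\beta$.

(b) Call a sequence of tag pairs $(t_i,t_i')_{i\le2k}$ *triangular* if each $t_i$ is ordinary, differs from $t_i'$, and occurs in no earlier pair.

Every arrangement contains a triangular sequence in which each pair occurs in a common block. Indeed, at least $N-L\ge4gk$ of its messages are ordinary, so at least $4k$ ordinary tags occur. Each such tag shares a block with a different tag, since it owns only $g$ messages. We can therefore choose the pairs greedily: before step $i\le2k$, at most $4k-2$ tags have been used.

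Fix a triangular sequence. It involves at most $4k$ ordinary tags, so their images under $a$ are independent and uniform. By triangularity, the $2k$ vectors $a(t_i)+a(t_i')$ are also independent and uniform.

If their span has codimension at least $d$, some $d$ linearly independent vectors are orthogonal to all of them. This has probability at most $2^{kd}\,2^{-2kd}$. The number of triangular sequences is at most $(2^r+1)^{4k}\le2^{4k(r+1)}$. The total failure probability is thus at most

$$2^{k(4r+4-d)}=2^{-k}.\qquad∎$$

### A.6 Proof of Lemma 3

Divide the rows of $(A,v)$ into $3k(d+1)$ batches of $d+1$ rows. For each batch, Rec solves the corresponding equations of $A\sigma=v$ subject to $\sigma\in W$. If the solution is unique and $A\sigma+v$ has Hamming weight at most $M/4$, it returns $\sigma$. If no batch succeeds, it returns $\bot$.

A uniform vector in $\mathbb F_2^M$ has weight at most $M/4$ with probability at most $e^{-M/8}$, and $2^ke^{-M/8}$ is negligible. If $v$ is uniform, a union bound shows that no $\sigma$ passes the weight test, except with negligible probability. This proves (b).

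Now let $v=As+e$. For each $\sigma\ne s$, the vector $A(\sigma+s)+e$ is uniform, so the same union bound excludes every $\sigma\ne s$. The secret $s$ passes the weight test except with negligible probability, since the noise rate is $k^{-\nu}\le\lambda^{-2}$.

It remains to show that some batch finds $s$. Fix a linear subspace $U$ of dimension at most $d$. The rows of a batch define an injective map on $U$ with probability at least $1-2^d2^{-(d+1)}=\frac12$. Independently, the batch has no errors with probability at least $1-(d+1)\lambda^{-2}\ge\frac12$. The probability that no batch has both properties is at most

$$(3/4)^{3k(d+1)}\le2^{-k(d+1)}.$$

There are at most $2^{kd}$ such subspaces. Hence, except with probability $2^{-k}$, every one of them has a batch with both properties. If $s\in W$, then $W=s+U$ for one of these subspaces, and the corresponding batch has $s$ as its unique solution in $W$. This proves (a). ∎
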